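# Complexity of quadratic penalty methods under a growth condition for the constraints: two sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyens and Grapiglia proved that the quadratic penalty method (QPM), started near feasibility, finds an $(\varepsilon_0,\varepsilon_1)$-KKT point with a penalty parameter $\mathcal O(\varepsilon_0^{-1})$ if the constraint violation satisfies a PL condition. The general bound is $\mathcal O(\varepsilon_0^{-2})$. We study how far their hypothesis can be weakened for equality constraints $c(x)=0$ with an $L$-Lipschitz Jacobian.

Suppose that $\|c(x)\|\ge\mu\operatorname{dist}(x,c^{-1}(0))^2$ wherever $\|c(x)\|$ is small. We show that the penalty parameter is $\mathcal O(\varepsilon_0^{-p})$, with $p=1$ if $\mu>L$, $p=3/2$ if $L/2<\mu\le L$, and $p=2$ if $\mu\le L/2$. The main step is a linking argument showing that $\mu>L$ implies the PL condition, with dimension-free constants. Both thresholds and all three exponents are sharp for inner solvers that respect invariant subspaces, such as gradient descent and truncated-CG trust regions. On $C^2$ problems, with Armijo gradient steps and the uncapped feasibility-aware tolerance, the worst-case number of steps is $\Theta(\varepsilon_0^{-p}\varepsilon_1^{-2})$ when $\varepsilon_1\log(1/\varepsilon_0)\le1$. Finally, for every $C^2$ constraint map with a compact near-feasible set and at least two feasible points, the PL condition is necessary for guaranteed termination at a penalty parameter $o(\varepsilon_0^{-3/2})$.

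## 1 Introduction

This paper concerns the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0, \tag{P}
$$

with smooth $f\colon\mathbb R^n\to\mathbb R$ and $c\colon\mathbb R^n\to\mathbb R^m$. Let $J$ be the Jacobian of $c$. The Quadratic Penalty Method (QPM) approximately minimizes

$$
Q_\beta(x)=f(x)+\tfrac\beta2\|c(x)\|^2
$$

for increasing values of $\beta$. It stops at an $(\varepsilon_0,\varepsilon_1)$-KKT point, meaning that $\|c(x)\|\le\varepsilon_0$ and $\|\nabla f(x)-J(x)^\top\lambda\|\le\varepsilon_1$ for some $\lambda\in\mathbb R^m$.

The complexity bounds for QPM are governed by the last value of $\beta$. From a nearly feasible starting point, this value is $\mathcal O(\varepsilon_0^{-2})$ (Grapiglia, 2023). Goyens and Grapiglia (2026) reduce it to $\mathcal O(\varepsilon_0^{-1})$ under the Polyak–Łojasiewicz condition: for some $\sigma,R'>0$,

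$$
\|J(x)^\top c(x)\|\ge\sigma\|c(x)\|\qquad\text{whenever }\|c(x)\|\le R'. \tag{PL}
$$

We ask:

> *How much of this improvement survives under a weaker condition on the constraints?*

Condition (PL) makes $\|c\|$ grow linearly with the distance $d(x)$ to the feasible set. A natural weakening is a Hölder error bound $d(x)\le K\|c(x)\|^\gamma$, and one might expect the complexity to deteriorate gradually as $\gamma$ decreases. We show that, when $J$ is Lipschitz continuous, the whole transition takes place at $\gamma=1/2$. There it consists of two jumps, which we locate exactly.

### 1.1 Contributions

Let $J$ be $L$-Lipschitz, and suppose that $\|c(x)\|\ge\mu\,d(x)^2$ whenever $\|c(x)\|\le R$. Define

$$
p=\begin{cases}1&\text{if }\mu>L,\\ 3/2&\text{if }L/2<\mu\le L,\\ 2&\text{if }\mu\le L/2.\end{cases} \tag{1.1}
$$

1. We prove that $\mu>L$ *implies the PL condition*, with explicit constants that do not depend on $n$ or $m$ (Theorem 3.3). The implication fails at $\mu=L$.
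2. We show that the penalty parameter is $\mathcal O(\varepsilon_0^{-p})$ for every inner solver (Theorem 4.2). For every value of $\mu/L$, this order is attained by all solvers that respect invariant subspaces (Definition 2.1 and Theorem 4.4). Moreover, any problem with a globally Lipschitz Jacobian can be made to satisfy the growth condition with $\mu=L/2$ without changing the run of such a solver (Proposition 4.5).
3. We derive *total evaluation complexity* bounds. We prove a matching lower bound for Armijo gradient descent with the uncapped feasibility-aware tolerance (Theorems 5.1 and 5.2).
4. We prove a *converse* to the penalty bound of Goyens and Grapiglia. Consider any $C^2$ constraint map with a compact near-feasible set and at least two feasible points. If it violates (PL), then for some quadratic objective, penalty parameters of order at least $\varepsilon_0^{-3/2}$ fail to force termination along a sequence of tolerances (Theorem 6.3).

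| QPM: target $(\varepsilon_0,\varepsilon_1)$-KKT | $\mu\le L/2$ | $L/2<\mu\le L$ | $\mu>L$ |
|---|---|---|---|
| Last penalty parameter$^{a}$ | $\Theta(\varepsilon_0^{-2})$ | $\Theta(\varepsilon_0^{-3/2})$ | $\Theta(\varepsilon_0^{-1})$ |
| Outer iterations, up to $\mathcal O(1)$ $^{a}$ | $2\log_\alpha\varepsilon_0^{-1}$ | $\frac32\log_\alpha\varepsilon_0^{-1}$ | $\log_\alpha\varepsilon_0^{-1}$ |
| Armijo gradient steps$^{b}$ | $\Theta(\varepsilon_0^{-2}\varepsilon_1^{-2})$ | $\Theta(\varepsilon_0^{-3/2}\varepsilon_1^{-2})$ | $\Theta(\varepsilon_0^{-1}\varepsilon_1^{-2})$ |
| Second-order oracle calls$^{c}$ | $\mathcal O(\varepsilon_0^{-1}\varepsilon_1^{-3/2})$ | $\mathcal O(\varepsilon_0^{-3/4}\varepsilon_1^{-3/2})$ | $\mathcal O(\varepsilon_0^{-1/2}\varepsilon_1^{-3/2})$ |

*Table 1. Worst-case bounds for a fixed initial penalty parameter and a fixed growth factor $\alpha$. The hard instances depend on the tolerances, but their constants are bounded independently of them. (a) The lower bounds are for solvers that respect invariant subspaces. (b) For $C^2$ data; the lower bounds require the uncapped tolerance and $\varepsilon_1\log(1/\varepsilon_0)\le1$. (c) For $C^3$ data and a suitable second-order solver; upper bounds only. Up to a logarithm, the upper bounds for $\mu\le L/2$ are those of Grapiglia (2023) and Goyens and Grapiglia (2026).*

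### 1.2 Related literature

The Lipschitz error bound $d\le K\|c\|$ is well understood. Behling and Iusem (2013) show that it forces $J$ to have locally constant rank on the solution set, which is then a manifold. Rebjock and Boumal (2023) prove that the PL, error bound, quadratic growth and Morse–Bott conditions are locally equivalent for $C^2$ functions. Applied to $\frac12\|c\|^2$, their quadratic growth means linear growth of $\|c\|$. Our hypothesis only asks for quartic growth of $\frac12\|c\|^2$.

Square-root error bounds arise for degenerate equations, for instance under 2-regularity (Izmailov and Solodov, 2001). Hölder error bounds and Łojasiewicz inequalities with a general exponent have been used to analyze Levenberg–Marquardt methods (Ahookhosh et al., 2019) and penalty methods (Chen et al., 2024; Lu et al., 2024). Some of these works allow nonsmooth terms or an additional constraint set, which we do not.

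For weakly convex functions, quadratic growth with a constant above half the weak convexity modulus implies a gradient inequality; see Liao et al. (2024). Lemma 4.1 is that argument applied to $\|c\|$. It is also elementary that $\mu>L/2$ makes $J$ injective at an *isolated* solution. To our knowledge, the threshold $\mu>L$ for arbitrary solution sets is new, as is the consequence that every Hölder exponent above $1/2$ improves to $1$. The topological step in our proof is the linking argument of Rabinowitz (1986).

Our lower bound for gradient descent uses the zigzagging familiar since Akaike (1959). It concerns QPM only: other methods reach $\tilde{\mathcal O}(\varepsilon^{-2})$ oracle calls for $\varepsilon_0=\varepsilon_1=\varepsilon$ under regularity assumptions (e.g., Zuo et al., 2026).

### 1.3 Contents

Section 2 recalls QPM. Section 3 derives the PL condition from quadratic growth. Sections 4 and 5 treat the outer iteration complexity and the total evaluation complexity. Section 6 considers other weakenings of the PL condition and proves its necessity.

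### Notations

Vectors carry the Euclidean norm, and Jacobians the operator norm. We write $Z=c^{-1}(0)$, $d(x)=\operatorname{dist}(x,Z)$, $\mathcal C_R=\{x:\|c(x)\|\le R\}$ and $\phi=\frac12\|c\|^2$, so that $\nabla\phi=J^\top c$. The closed ball with centre $z$ and radius $r$ is $B(z,r)$.

## 2 The Quadratic Penalty Method

We study the method of Goyens and Grapiglia (2026). For $\tau_{\rm cap}\in[0,\infty]$, their feasibility-aware tolerance is

$$
\tau(x)=\max\Big\{\varepsilon_1,\ \min\Big(\tau_{\rm cap},\frac{\varepsilon_1}{\varepsilon_0}\|c(x)\|\Big)\Big\}.
$$

We call it *uncapped* if $\tau_{\rm cap}=\infty$.

**Algorithm 1 (QPM).** Given $\varepsilon_0,\varepsilon_1>0$, $\alpha>1$, $\beta_0\ge1$ and $x_0$, repeat for $k=0,1,\dots$

1. Compute $x_{k+1}$ such that
$$
Q_{\beta_k}(x_{k+1})\le\min\{Q_{\beta_k}(x_k),Q_{\beta_k}(x_0)\},\qquad \|\nabla Q_{\beta_k}(x_{k+1})\|\le\tau(x_{k+1}).
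$$
2. If $\|c(x_{k+1})\|\le\varepsilon_0$, return $x_{k+1}$. Otherwise set $\beta_{k+1}=\alpha\beta_k$.

The inner solver in Step 1 starts from whichever of $x_k$ and $x_0$ has the lower value of $Q_{\beta_k}$. We keep the standing assumptions of that paper.

**A1.** The functions $f$ and $c$ are $C^1$, $f\ge f_{\rm low}$, and $\|c(x_0)\|\le\varepsilon_0/\sqrt2$. With $\Delta=f(x_0)-f_{\rm low}>0$, the set $S=\{x:f(x)\le f(x_0)+\alpha\Delta\}$ is bounded.

Let $L_{f,0}$ bound $\|\nabla f\|$ on $S$. If iteration $k$ is not the last one, then $(\beta,x)=(\beta_k,x_{k+1})$ satisfies

$$
Q_\beta(x)\le Q_\beta(x_0),\qquad\|\nabla Q_\beta(x)\|\le\tau(x),\qquad\|c(x)\|>\varepsilon_0. \tag{2.1}
$$

The next lemma is the argument of Goyens and Grapiglia (2026, Lemmas 3.1 and 4.3), written for the Łojasiewicz inequality

$$
\|J(x)^\top c(x)\|\ge\sigma\|c(x)\|^\theta\qquad\text{for all }x\in\mathcal C_{R'}. \tag{2.2}
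$$

**Lemma 2.1.** *Under A1, if $(\beta,x)$ satisfies (2.1), then $\beta\le4\Delta\varepsilon_0^{-2}$. If (2.2) also holds with $\theta\ge1$, then*

$$
\beta\le\max\Big\{\frac{4\Delta}{R'^2},\ \frac{L_{f,0}+\varepsilon_1}{\sigma}\,\varepsilon_0^{-\theta}\Big\}.
$$

*Proof.* Since $\|c(x_0)\|^2\le\frac12\|c(x)\|^2$, the first inequality in (2.1) gives $\beta\|c(x)\|^2\le4\Delta$. This proves the first claim. It follows that $f(x)\le f(x_0)+\beta\varepsilon_0^2/4\le f(x_0)+\Delta$, so $x\in S$. If $\beta>4\Delta/R'^2$, then $x\in\mathcal C_{R'}$, and

$$
\beta\sigma\|c(x)\|^\theta\le\|\nabla f(x)\|+\tau(x)\le L_{f,0}+\varepsilon_1\frac{\|c(x)\|}{\varepsilon_0}\le(L_{f,0}+\varepsilon_1)\Big(\frac{\|c(x)\|}{\varepsilon_0}\Big)^\theta.\qquad\square
$$

Our lower bounds on $\beta$ apply to the following solvers.

**Definition 2.1.** A linear subspace $E$ is *invariant* for a function $F$ if $\nabla F(x)\in E$ for all $x\in E$. A solver *respects invariant subspaces* if, when started in such a subspace, it visits the same points on $F$ as on the restriction of $F$ to $E$.

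Invariance implies $\nabla^2F(x)E\subseteq E$ for $x\in E$. The definition therefore covers gradient descent and trust-region methods with unpreconditioned truncated conjugate gradients. These are the two types of solver tested by Goyens and Grapiglia.

## 3 From quadratic growth to the PL condition

We replace (PL) by the following assumption.

**A2 (Quadratic growth of the constraints).** The set $Z$ is nonempty, and there are $\mu,R,L>0$ such that

$$
\|c(x)\|\ge\mu\,d(x)^2\qquad\text{for all }x\in\mathcal C_R. \tag{3.1}
$$

With $\rho=\sqrt{R/\mu}$, the Jacobian $J$ is $L$-Lipschitz on $B(z,\rho)$ for every $z\in Z$.

Inequality (3.1) holds at every $x$ with $d(x)\le\rho$, because $\|c(x)\|>\mu\rho^2$ outside $\mathcal C_R$.

**Example 1 (Two crossing lines).** Let $c(u,v)=\frac L2(u^2-v^2)$. Then $|c|/L$ is the product of the distances to the lines $u=\pm v$, so A2 holds with $\mu=L$ for every $R$. Condition (PL) fails, because $\nabla c$ vanishes at the origin.

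We show that no such example exists when $\mu>L$. Put

$$
\delta=\min\{1/2,\ 1-L/\mu\}.
$$

### 3.1 Lemmas on the feasible set

The first lemma bounds $c$ at the reflection of a feasible point through an average of feasible points. It explains the threshold $\mu=L$.

**Lemma 3.1 (Reflection inequality).** *Under A2, let $z\in Z$, and let $\nu$ be a probability measure on $Z\cap B(z,\rho/2)$ with mean $\bar z$. Then $y=2\bar z-z$ satisfies*

$$
\|c(y)\|\le L\int\|y-\zeta\|^2\,d\nu(\zeta).
$$

*Proof.* All points involved lie in $B(z,\rho)$. Write $c(y)=c(y)+c(z)-2\int c(\zeta)\,d\nu(\zeta)$, and expand each term to first order at $\bar z$. The constant and linear terms cancel. Since $\|z-\bar z\|=\|y-\bar z\|$, the remainders sum to at most

$$
L\|y-\bar z\|^2+L\int\|\zeta-\bar z\|^2\,d\nu(\zeta)=L\int\|y-\zeta\|^2\,d\nu(\zeta).\qquad\square
$$

The second lemma excludes small nonzero singular values of $J(z)$. Its proof uses the function $d(x)^2-\frac12\|x-z\|^2$. By Lemma 3.1, this function can be decreased near $z$ wherever it is positive. A small singular value would create a topological obstruction to doing so continuously.

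**Lemma 3.2 (Singular value gap).** *Under A2 with $\mu>L$, for every $z\in Z$, all nonzero singular values of $J(z)$ are at least $\delta\sqrt{\mu R}/20$.*

*Proof.* Dividing $c$ by $\mu$ leaves $\rho$ unchanged, and $L$ may be increased. We may therefore assume that $\mu=1$, $L=1-\delta$ and $z=0$. Let $s$ be the smallest nonzero singular value of $J(0)$, and suppose for contradiction that

$$
s<\delta\rho/20.
$$

Let $v$ be a unit right singular vector for $s$. Set $N=\ker J(0)$, $W=N^\perp$ and

$$
G(x)=d(x)^2-\tfrac12\|x\|^2.
$$

*Step 1: a sphere on which $G$ is positive.* Let $\Sigma=\{x\in W:\|x\|=s\}$. Each $x\in\Sigma$ equals $J(0)^\top\lambda$ for some $\lambda$ with $\|\lambda\|\le1$. For $\zeta\in Z\cap B(0,\rho)$, Taylor's formula gives $\|J(0)\zeta\|\le\frac12\|\zeta\|^2$. Hence $2\langle x,\zeta\rangle\le\|\zeta\|^2$, that is, $\|x-\zeta\|\ge s$. The last inequality also holds if $\|\zeta\|>\rho$, since $\rho\ge2s$. Thus $d(x)=s$, and

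$$
G=s^2/2\quad\text{on }\Sigma. \tag{3.2}
$$

*Step 2: a half-ball on whose boundary $G$ is nonpositive.* Let

$$
D=\{x=h+tv:\ h\in N,\ t\ge0,\ \|x\|\le2s/\delta\},
$$

and let $\partial D$ be its boundary in $N\oplus\mathbb Rv$. On $D$ we have $d(x)^2\le\|c(x)\|\le st+\frac{1-\delta}2\|x\|^2$. So $G(x)\le st-\frac\delta2\|x\|^2$, and since $t\le\|x\|$,

$$
G\le0\ \text{ on }\partial D,\qquad G\le\frac{s^2}{2\delta}\ \text{ on }D. \tag{3.3}
$$

*Step 3: a lower bound on the slope.* Let $G_e$ be the convolution of $G$ with a smooth, even probability density supported in $B(0,e)$. Choose $0<e\le\delta s/32$ so small that $|G_e-G|\le s^2/16$ on $B(0,\rho/5)$.

The function $d^2$ is locally Lipschitz, hence differentiable almost everywhere. At a point $x'$ of differentiability, its gradient is $2(x'-\zeta)$, where $\zeta$ is the nearest feasible point. Averaging $\nabla G(x')=x'-2\zeta$ gives, for $x\in B(0,\rho/5)$,

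$$
\nabla G_e(x)=x-2\bar z.
$$

Here $\bar z$ is the mean of a probability measure on feasible points within distance $d(x)+2e$ of $x$. These points have norm at most $2\|x\|+2e\le\rho/2$.

Apply Lemma 3.1 and (3.1) to $y=2\bar z$. With $g=\|\nabla G_e(x)\|=\|x-y\|$, we obtain

$$
d(x)-g\le d(y)\le\sqrt{1-\delta}\,\big(d(x)+2e+g\big).
$$

As $\sqrt{1-\delta}\le1-\delta/2$, this gives $g\ge\delta d(x)/4-e$.

If $G_e(x)\ge s^2/8$, then $d(x)^2\ge s^2/16+\|x\|^2/2$. In that case $e\le\delta d(x)/8$, so $g\ge\delta d(x)/8$. Therefore

$$
\|\nabla G_e(x)\|\ge\max\Big\{\frac{\delta s}{32},\frac{\delta\|x\|}{12}\Big\}\quad\text{if }\|x\|\le\frac\rho5\text{ and }G_e(x)\ge\frac{s^2}8. \tag{3.4}
$$

*Step 4: deformation of $D$.* Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,s^2/8]$ and to $1$ on $[s^2/4,\infty)$. Consider the flow

$$
\dot x=-\chi(G_e(x))\nabla G_e(x),
$$

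started in $D$. By (3.3), it fixes every point of $\partial D$. While a trajectory stays in $B(0,\rho/5)$, (3.4) gives

$$
\frac{\mathrm d}{\mathrm dt}\|x\|^2\le2\|x\|\,\chi\,\|\nabla G_e\|\le\frac{24}\delta\,\chi\,\|\nabla G_e\|^2=-\frac{24}\delta\,\frac{\mathrm d}{\mathrm dt}G_e(x).
$$

On a nonconstant trajectory, $G_e$ starts at a value at most $s^2/(2\delta)+s^2/16$ and never falls below $s^2/8$. Hence

$$
\|x\|^2\le\frac{4s^2}{\delta^2}+\frac{24}\delta\cdot\frac{s^2}{2\delta}=\Big(\frac{4s}\delta\Big)^2<\Big(\frac\rho5\Big)^2.
$$

So the trajectories exist for all time and stay in the ball.

By (3.4), $G_e$ decreases at rate at least $(\delta s/32)^2$ as long as it exceeds $s^2/4$. The flow at a sufficiently large time is therefore a continuous map $\Gamma\colon D\to\mathbb R^n$ that fixes $\partial D$ and satisfies $G\circ\Gamma\le5s^2/16$. By (3.2), $\Gamma(D)$ does not meet $\Sigma$.

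*Step 5: linking.* Let $P_N$ and $P_W$ be the orthogonal projectors onto $N$ and $W$. The map

$$
x\mapsto P_N\Gamma(x)+\|P_W\Gamma(x)\|\,v
$$

is continuous from $D$ to $N\oplus\mathbb Rv$ and is the identity on $\partial D$. It has Brouwer degree one at the interior point $sv$ of $D$, so it takes the value $sv$ at some $x\in D$. Then $\Gamma(x)\in\Sigma$, which contradicts Step 4. $\square$

### 3.2 The PL condition above the threshold

**Theorem 3.3 (Quadratic growth implies PL).** *Under A2 with $\mu>L$, condition (PL) holds with*

$$
\sigma=\frac{\delta\sqrt{\mu R}}{40},\qquad R'=\frac{\delta^2R}{6400}.
$$

*Proof.* Normalize again to $\mu=1$ and $L\le1$, and put $\bar s=\delta\rho/20$. Let $x\in\mathcal C_{R'}$ be infeasible. By (3.1), $d:=d(x)\le\bar s/4$. Let $z$ be a nearest feasible point, let $h=x-z$, and let $h_N$ be the projection of $h$ onto $\ker J(z)$.

As $t\downarrow0$, the triangle inequality gives

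$$
d(z+th_N)\ge d-\|h-th_N\|=t\|h_N\|^2/d+\mathcal O(t^2).
$$

On the other hand, $d(z+th_N)^2\le\|c(z+th_N)\|\le\frac12t^2\|h_N\|^2$. Hence $\|h_N\|\le d/\sqrt2$. Thus $\|h-h_N\|\ge d/\sqrt2$, and Lemma 3.2 yields $\|J(z)h\|\ge\bar sd/\sqrt2$.

Write $c(x)=J(z)h+r$, where $\|r\|\le d^2/2\le\bar sd/8$. Then $\|c(x)\|\ge\bar sd/2\ge4\|r\|$. So the projection of $c(x)$ onto the range of $J(z)$ has norm at least $\frac34\|c(x)\|$. A second use of Lemma 3.2 gives

$$
\|J(x)^\top c(x)\|\ge\|J(z)^\top c(x)\|-d\|c(x)\|\ge\Big(\frac{3\bar s}4-\frac{\bar s}4\Big)\|c(x)\|=\frac{\delta\rho}{40}\|c(x)\|.
$$

Undoing the normalization gives the stated constants. $\square$

By Example 1, the condition $\mu>L$ cannot be relaxed to $\mu\ge L$.

## 4 Outer iteration complexity under quadratic growth

### 4.1 Upper bounds

Between the two thresholds, a weaker gradient inequality holds.

**Lemma 4.1.** *Under A2 with $\mu>L/2$, inequality (2.2) holds with $\theta=3/2$, $R'=R$ and $\sigma=\sqrt\mu\,\big(1-\frac L{2\mu}\big)$.*

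*Proof.* Let $x\in\mathcal C_R$ be infeasible, and let $z$ be a nearest feasible point. Then $x\in B(z,\rho)$, and

$$
\|c(x)-J(x)(x-z)\|\le\tfrac L2d(x)^2\le\tfrac L{2\mu}\|c(x)\|.
$$

Taking the inner product with $c(x)$ gives

$$
\big(1-\tfrac L{2\mu}\big)\|c(x)\|^2\le\|J(x)^\top c(x)\|\,d(x).
$$

Now use $d(x)\le(\|c(x)\|/\mu)^{1/2}$. $\square$

**Theorem 4.2 (Outer iterations of QPM under quadratic growth).** *Under A1 and A2, let $\varepsilon_0,\varepsilon_1\le1$, and let $p$ be given by (1.1). There is a constant $C_*$, depending only on $\Delta,L_{f,0},L,\mu,R$, such that (2.1) implies $\beta\le C_*\varepsilon_0^{-p}$. Hence QPM only uses penalty parameters $\beta_k\le\max\{\beta_0,\alpha C_*\varepsilon_0^{-p}\}$, and it performs at most*

$$
\max\big\{1,\ 2+\log_\alpha(C_*\beta_0^{-1}\varepsilon_0^{-p})\big\}
$$

*outer iterations.*

*Proof.* For $p=2$, use the first part of Lemma 2.1. For $p=3/2$ and $p=1$, combine its second part with Lemma 4.1 and Theorem 3.3, respectively. Every iteration other than the last satisfies (2.1), and $\beta_k=\alpha^k\beta_0$. $\square$

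### 4.2 Lower bounds

One family of problems gives the lower bounds in all three regimes. Fix $L,\mu,R>0$. Fix also a smooth convex function $H\colon\mathbb R\to\mathbb R$ with $H(y)=-2y$ for $y\le1$ and $H(y)\to\infty$ as $y\to\infty$.

**Example 2.** Let $A\ge1$, $\kappa^2\ge3\mu R$ and $\varepsilon_0,\varepsilon_1\le1$. For $x=(u,v,a,w,t)\in\mathbb R^5$, set $x_0=0$ and

$$
f(x)=\tfrac12\big[(u-1)^2+v^2+a^2+(w-1)^2\big]+H(\varepsilon_1t),\qquad c(x)=\big(c_1(x),\ \kappa w\big),
$$

where

$$
c_1(x)=\begin{cases}\sqrt{\mu R}\;u&\text{if }p=1,\\[2pt] \frac L2(u^2-v^2)&\text{if }p=3/2,\\[2pt] 2A\varepsilon_0u+\frac L2(a^2-v^2)&\text{if }p=2.\end{cases}
$$

Assumption A1 holds. The set $S$ is convex, and $u,v,a,w,\varepsilon_1t$ are bounded on it by a constant depending only on $\alpha$ and $H$. Thus $\Delta$ and $L_{f,0}$ can be taken independent of $\varepsilon_0$, $\varepsilon_1$ and $\kappa$. For bounded $\kappa$, the Hessians of $f$ and $\phi$ on $S$ are also bounded independently of the tolerances.

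The subspace $E=\{v=a=0\}$ is invariant for every $Q_\beta$. On $E$, the function $c_1$ depends only on $u$, and we denote it by $\psi(u)$.

**Lemma 4.3.** *Example 2 satisfies A2 with constants $L,\mu,R$. There is $b>0$, depending only on $A,L,\mu,R$, such that for all small enough $\varepsilon_0$,*

$$
x\in E,\quad\|c(x)\|\le A\varepsilon_0,\quad\|\nabla Q_\beta(x)\|\le\tfrac14\quad\Longrightarrow\quad\beta\ge b\,\varepsilon_0^{-p}. \tag{4.1}
$$

*Proof.* The Jacobian is globally $L$-Lipschitz. Let $d_1$ be the distance to $\{c_1=0\}$. We first check that $|c_1|\ge\mu d_1^2$ when $|c_1|\le R$.

- For $p=1$, we have $\mu d_1^2=c_1^2/R$.
- For $p=3/2$, this follows from Example 1, since $\mu\le L$.
- For $p=2$, increase $|v|$ if $c_1>0$, and increase $|a|$ if $c_1<0$. A zero of $c_1$ is reached within distance $(2|c_1|/L)^{1/2}$, and $\mu\le L/2$.

Now $d^2=d_1^2+w^2$. On $\mathcal C_R$ we have $\mu d_1^2\le R$ and $w^2\le R^2/\kappa^2$, so

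$$
\mu^2d^4=\mu^2d_1^4+\mu^2w^2(2d_1^2+w^2)\le c_1^2+\Big(2\mu R+\frac{\mu^2R^2}{\kappa^2}\Big)w^2\le\|c\|^2.
$$

This proves A2.

In all three cases, for small $\varepsilon_0$, the bound $|\psi(u)|\le A\varepsilon_0$ implies $|u|\le1/2$ and $|\psi(u)\psi'(u)|\le C\varepsilon_0^p$, where $C$ depends only on $A,L,\mu,R$. Since $\partial_uQ_\beta=u-1+\beta\psi\psi'$ on $E$, the gradient bound in (4.1) gives $\beta C\varepsilon_0^p\ge1/4$. $\square$

**Theorem 4.4 (Sharpness of the outer iteration bound).** *Let $\varepsilon_0$ be small enough and $\varepsilon_1\le1/4$. Apply QPM to Example 2, with any $\tau_{\rm cap}$ and any inner solver that respects invariant subspaces. Then the last penalty parameter is at least $b\varepsilon_0^{-p}$, and the number of outer iterations is at least $1+\log_\alpha(b\beta_0^{-1}\varepsilon_0^{-p})$.*

*Proof.* All iterates lie in $E$. The returned point satisfies $\|c\|\le\varepsilon_0$ and $\|\nabla Q_\beta\|\le\varepsilon_1$, so (4.1) applies. $\square$

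**Remark 4.1.** For $p>1$, the minimizers of $Q_\beta$ on $E$ can be saddle points in $\mathbb R^5$. This can be avoided whenever $\mu/L\notin\{1/2,1\}$.

Build the example with a slightly smaller $L'<L$ that gives the same $p$, and consider the run that minimizes each $Q_{\beta_k}$ exactly on $E$. Add $L'\chi(u)\,e^2h(v/e)$ to $c_1$. Here $\chi$ is a smooth $[0,1]$-valued cutoff, compactly supported in $u>0$ and equal to one near the finitely many subproblem solutions. The function $h\ge0$ is smooth, even and compactly supported, with $h(v)=v^2/2$ near $0$ and $-\eta\le h''\le1$.

For small $\eta,e>0$, the Jacobian remains $L$-Lipschitz and the perturbation is supported where $c_1>0$. So $Z$ is unchanged and A2 still holds. Near the subproblem solutions, $c_1$ is positive, independent of $v$ and nondecreasing in $|a|$. These solutions are now local minimizers in $\mathbb R^5$, and the run still ends with $\beta\ge b\varepsilon_0^{-p}$.

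### 4.3 Growth at the lower threshold can always be arranged

The next result applies to arbitrary constraints with a Lipschitz Jacobian. Its construction is a vector-valued analogue of squared slack variables.

**Proposition 4.5.** *Let (P) satisfy A1, with $J$ globally $L$-Lipschitz. For $Y\in\mathbb R^{m\times(m+1)}$, with the Frobenius norm, and $y\in\mathbb R^{m+1}$, define*

$$
\tilde f(x,Y,y)=f(x)+\tfrac12\|Y\|_F^2+\tfrac12\|y\|^2,\qquad\tilde c(x,Y,y)=c(x)+L\,Yy.
$$

*Started at $(x_0,0,0)$, this problem satisfies A1. It satisfies A2 with the same $L$, with $\mu=L/2$ and with every $R$. If the inner solver respects invariant subspaces, QPM visits exactly the points $(x,0,0)$, where $x$ runs through the points it visits on (P).*

*Proof.* A1 is immediate. The difference of the Jacobians at $(x,Y,y)$ and $(x',Y',y')$, applied to $(h,U,k)$, has norm at most

$$
L\big(\|x-x'\|\|h\|+\|y-y'\|\|U\|_F+\|Y-Y'\|_F\|k\|\big).
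$$

By the Cauchy–Schwarz inequality, the Jacobian is $L$-Lipschitz.

At an infeasible point, put $r=-\tilde c(x,Y,y)/L$. Choose a unit vector $\xi\in\ker Y$ with $\langle\xi,y\rangle\ge0$, and set

$$
k=\|r\|^{1/2}\xi,\qquad U=\frac{r\,\xi^\top}{\langle\xi,y\rangle+\|r\|^{1/2}}.
$$

Then $(Y+U)(y+k)=Yy+r$, so $(x,Y+U,y+k)$ is feasible. Since $\|U\|_F^2+\|k\|^2\le2\|r\|$, inequality (3.1) holds everywhere with $\mu=L/2$.

Finally, $\{Y=0,\,y=0\}$ is invariant for the new penalty function, whose restriction to this subspace is $Q_\beta$. $\square$

## 5 Total evaluation complexity under quadratic growth

### 5.1 Upper bounds for first- and second-order inner solvers

For $j\in\{1,2\}$, we make the following assumption on the inner solver.

**A3.** Iteration $k$ of QPM uses at most $C_j\beta_k^{1/j}\varepsilon_1^{-(j+1)/j}$ evaluations of $f$, $c$ and their derivatives up to order $j$, where $C_j$ is independent of $k$ and of the tolerances.

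Goyens and Grapiglia (2026, Sections 5.1 and 6.1) establish this bound under A1 for $f,c\in C^{j+1}$ and suitable monotone solvers. For $j=1$, the solver must have the standard unconstrained complexity $\mathcal O(L_1\varepsilon^{-2})$. For $j=2$, it must have complexity $\mathcal O(L_2^{1/2}\varepsilon^{-3/2})$ and bounded trial steps. Here $L_j$ is a Lipschitz constant of the $j$th derivative. Their argument applies when $\beta_0\le4\alpha\Delta\varepsilon_0^{-2}$, which keeps the inner iterates in $S$.

**Theorem 5.1 (Total evaluation complexity).** *Under A1, A2 and A3, with $\varepsilon_0,\varepsilon_1\le1$, QPM returns an $(\varepsilon_0,\varepsilon_1)$-KKT point after at most*

$$
\frac{C_j}{1-\alpha^{-1/j}}\,\max\{\beta_0,\alpha C_*\varepsilon_0^{-p}\}^{1/j}\,\varepsilon_1^{-(j+1)/j}
$$

*oracle calls of order $j$.*

*Proof.* The bounds in A3 form a geometric sequence with ratio $\alpha^{1/j}$, and Theorem 4.2 bounds its last term. $\square$

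For fixed $\beta_0$ and $\alpha$, this gives $\mathcal O(\varepsilon_0^{-p}\varepsilon_1^{-2})$ first-order calls or $\mathcal O(\varepsilon_0^{-p/2}\varepsilon_1^{-3/2})$ second-order calls.

### 5.2 A matching lower bound for gradient descent

Fix $\omega\in(0,1/2]$. By *Armijo gradient descent* we mean the iteration $x^+=x-\eta\nabla Q_\beta(x)$, where $\eta$ is the first of $\bar\eta,\bar\eta/2,\bar\eta/4,\dots$ such that

$$
Q_\beta(x^+)\le Q_\beta(x)-\omega\eta\|\nabla Q_\beta(x)\|^2. \tag{5.1}
$$

At the first step of a subproblem, $\bar\eta=1$. Afterwards, $\bar\eta$ may be either $1$ or $\min\{1,2\eta_{\rm prev}\}$, where $\eta_{\rm prev}$ is the last accepted step size. The solver stops at the first iterate with $\|\nabla Q_\beta(x)\|\le\tau(x)$.

For $C^2$ data, the accepted step sizes are $\Omega(1/\beta)$, so each subproblem takes $\mathcal O(\beta\varepsilon_1^{-2})$ steps. Summing as in Theorem 5.1 gives $\mathcal O(\varepsilon_0^{-p}\varepsilon_1^{-2})$ steps in total. We now show that this order is attained.

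**Theorem 5.2 (Sharpness for gradient descent).** *Fix $L,\mu,R,\alpha,\beta_0$ and $\omega$. Let $\varepsilon_0$ and $\varepsilon_1$ be small enough, with $\varepsilon_1\log(1/\varepsilon_0)\le1$. There are $A$ and $\kappa$, bounded independently of the tolerances, such that QPM with Armijo gradient descent and $\tau_{\rm cap}=\infty$ takes $\Omega(\varepsilon_0^{-p}\varepsilon_1^{-2})$ gradient steps on Example 2.*

*Proof.* Let $A=2\sqrt{1+2/\omega}$ and $s=2\varepsilon_1$. All iterates lie in $E$, where

$$
Q_\beta=q(u,w)+H(\varepsilon_1t),\qquad q=\tfrac12\big[(u-1)^2+\beta\psi(u)^2+(w-1)^2+\beta\kappa^2w^2\big].
$$

The function $q$ is nonnegative and $1$-strongly convex.

*Step 1: choice of $\kappa$.* The constants $b$ and $C_*$ do not depend on $\kappa$. Call an index $k$ *late* if

$$
b\varepsilon_0^{-p}\le\beta_k\le\alpha C_*\varepsilon_0^{-p}.
$$

The number of late indices is at most a constant $N_0\ge1$.

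For $|u|\le4$ and $\beta\ge1$, we have $|\partial_uq|,|\partial_u^2q|\le C'\beta$, with $C'$ independent of $\kappa$ and of the tolerances. Put $K_0=\max\{16C',3\mu R,2\}$, $\xi=1/(13N_0)$ and $\Lambda_k=1+\beta_k\kappa^2$. We choose $\kappa^2\in[K_0,2K_0]$ such that

$$
|1-2^{-i}\Lambda_k|\ge\xi\qquad\text{for all integers }i\text{ and all late }k. \tag{5.2}
$$

To see that this is possible, fix $k$. As $\kappa^2$ varies, $\Lambda_k$ covers an interval $[\Lambda^-,\Lambda^+]$ of length at least $\Lambda^+/3$, with $\Lambda^+\le2\Lambda^-$. The values that violate (5.2) lie within $\xi2^i$ of $2^i$, for at most two consecutive powers $2^i\le\frac43\Lambda^+$. Their total length is at most $4\xi\Lambda^+$. So each late $k$ excludes a fraction at most $12\xi$ of the choices, and $12\xi N_0<1$.

*Step 2: the step sizes have a large sum.* For $t\le1/\varepsilon_1$ we have $\partial_tQ_\beta=-s$, so QPM cannot return there. From now on, consider only the steps taken until $t$ first reaches $1/(2\varepsilon_1)$. For small $\varepsilon_1$, all their trial points lie where $H$ is linear. Each step increases $t$ by $s\eta$, and a restart from $x_0$ resets $t$ to zero. Therefore

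$$
\sum\eta\ge\frac1{4\varepsilon_1^2}. \tag{5.3}
$$

At the start of each such step, $Q_\beta\le Q_\beta(x_0)=1$ and $H(\varepsilon_1t)\ge-1$. Hence $q\le2$ and $|u|\le3$.

Call a step *slow* if it starts at a point where $\|\nabla q\|^2\le2s^2/\omega$, and *fast* otherwise. Within one subproblem, let $V=q-\min q+s^2$. Condition (5.1) gives

$$
V^+-V\le\eta s^2-\omega\eta\|\nabla q\|^2.
$$

A slow step thus has $V^+\le(1+\eta)V$. For a fast step, strong convexity gives $V\le\frac12\|\nabla q\|^2+s^2\le\|\nabla q\|^2$, so $V^+\le(1-\omega\eta/2)V$. Initially $V\le3$, and always $V\ge s^2$. Taking logarithms, each subproblem satisfies

$$
\frac\omega2\sum_{\rm fast}\eta\le\sum_{\rm slow}\eta+\log(3/s^2).
$$

By Theorem 4.2, there are $\mathcal O(\log\varepsilon_0^{-1})=\mathcal O(\varepsilon_1^{-1})$ subproblems. Summing over them and using (5.3), we obtain

$$
\sum_{\rm slow}\eta=\Omega(\varepsilon_1^{-2}). \tag{5.4}
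$$

*Step 3: slow steps occur only in late subproblems.* A slow step starts at a point where $\|\nabla Q_\beta\|\le A\varepsilon_1$. The stopping test fails there and $\tau_{\rm cap}=\infty$, so $\|c\|\le A\varepsilon_0$. For small tolerances, (4.1) and Theorem 4.2 show that the subproblem is late.

*Step 4: the derivative in $w$ stays large.* Fix a late $k$, and write $\Lambda=\Lambda_k$ and $g=\partial_wQ_{\beta_k}=\Lambda w-1$. Each step gives

$$
g^+=(1-\eta\Lambda)g.
$$

We claim that $|g|\ge\varepsilon_1$ at the start of the subproblem. At $x_0$ we have $g=-1$. Otherwise the starting point is $x_k$, computed with $\beta_{k-1}\ge b\varepsilon_0^{-p}/\alpha$. Choose a constant $M\ge1$ with $C_*M^{-p}<b/\alpha$. If $\|c(x_k)\|>M\varepsilon_0$, then $(\beta_{k-1},x_k)$ satisfies (2.1) for the tolerances $(M\varepsilon_0,M\varepsilon_1)$, contradicting Theorem 4.2. Hence $\tau(x_k)\le M\varepsilon_1$, and so $\Lambda_{k-1}w\ge1-M\varepsilon_1$. Since $\Lambda_k/\Lambda_{k-1}\ge(1+\alpha)/2$,

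$$
g\ge\tfrac{1+\alpha}2(1-M\varepsilon_1)-1\ge\varepsilon_1
$$

for small $\varepsilon_1$. This proves the claim.

Next, $|\partial_uq|$ and $|\partial_u^2q|$ are at most $\Lambda/16$ for $|u|\le4$. A trial step with $\eta\le8/\Lambda$ therefore keeps $|u|\le4$. With $r=\|\nabla Q_{\beta_k}(x)\|\ge2\varepsilon_1$, it satisfies

$$
Q_{\beta_k}(x^+)\le Q_{\beta_k}(x)-\eta r^2+\frac{\eta^2\Lambda}2\Big(g^2+\frac{r^2-g^2}{16}\Big).
$$

So (5.1) holds whenever $\eta\le1/\Lambda$. By induction, every accepted step size exceeds $1/(2\Lambda)$, and every $\bar\eta$ exceeds $1/\Lambda$. If $|g|\le\varepsilon_1/2$, then $|g|\le r/4$, and (5.1) holds for all $\eta\le8/\Lambda$. The accepted step size is then at least $\min\{\bar\eta,4/\Lambda\}$.

Consider a maximal sequence of consecutive iterates with $|g|\le\varepsilon_1/2$. All step sizes are powers of two, so (5.2) gives $|g|\ge\xi\varepsilon_1/2$ at the first of these iterates and $|g|\ge\xi^2\varepsilon_1/2$ at the second. The step size at the first exceeds $1/\Lambda$. From the second onwards, the step sizes are thus at least $2/\Lambda$, and $|g|$ does not decrease. We conclude that

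$$
|g|\ge\xi^2\varepsilon_1/2
$$

at all the iterates under consideration in this subproblem.

*Step 5: slow steps are short.* The function $Q_{\beta_k}$ is separable and convex on $E$, and quadratic in $w$. Hence

$$
Q_{\beta_k}(x^+)\ge Q_{\beta_k}(x)-\eta r^2+\tfrac12\eta^2\Lambda g^2.
$$

An accepted step decreases $Q_{\beta_k}$, so every slow step satisfies

$$
\eta\le\frac{2r^2}{\Lambda g^2}\le\frac{8A^2}{\xi^4\Lambda}=\mathcal O(\varepsilon_0^p).
$$

By (5.4), there are $\Omega(\varepsilon_0^{-p}\varepsilon_1^{-2})$ slow steps. $\square$

For $\varepsilon_0=\varepsilon_1=\varepsilon$, the worst-case number of steps of this method thus jumps from order $\varepsilon^{-3}$ to $\varepsilon^{-7/2}$ at $\mu=L$, and to $\varepsilon^{-4}$ at $\mu=L/2$.

## 6 Necessity of the PL condition

### 6.1 Hölder error bounds and Łojasiewicz inequalities

We include the short proof of a standard implication.

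**Lemma 6.1.** *If $c$ is $C^1$ and (2.2) holds with $\theta\in[1,2)$, then $(2-\theta)\sigma\,d(x)\le\|c(x)\|^{2-\theta}$ on $\mathcal C_{R'}$.*

*Proof.* The function $g=\|c\|^{2-\theta}$ satisfies $\|\nabla g\|\ge(2-\theta)\sigma$ on $\mathcal C_{R'}\setminus Z$. Let $x\in\mathcal C_{R'}$ and $0<\ell<(2-\theta)\sigma$, and let $y$ minimize the coercive function $g+\ell\|\cdot-x\|$. Then $g(y)+\ell\|y-x\|\le g(x)$, so $y\in\mathcal C_{R'}$. If $y$ were infeasible, minimality would give $\|\nabla g(y)\|\le\ell$, which is impossible. Hence $\ell\,d(x)\le g(x)$. Let $\ell$ increase to $(2-\theta)\sigma$. $\square$

**Corollary 6.2 (Gaps in the exponents).** *Let $Z$ be nonempty and $J$ be globally $L$-Lipschitz. Each of the following implies (PL), with constants depending only on $L$ and on the constants in the hypothesis:*

1. *$d(x)\le K\|c(x)\|^\gamma$ on $\mathcal C_R$, with $\gamma>1/2$;*
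2. *inequality (2.2), with $1\le\theta<3/2$.*

*Proof.* In the first case, choose $R_1\in(0,R]$ with $K^2R_1^{2\gamma-1}\le1/(2L)$. Then A2 holds on $\mathcal C_{R_1}$ with $\mu=2L$, and Theorem 3.3 applies. Lemma 6.1 reduces the second case to the first. $\square$

Both ranges are maximal. For $0<\gamma\le1/2$, Example 2 with $p=2$ satisfies the error bound with $K=\mu^{-1/2}R^{1/2-\gamma}$. Such an error bound therefore does not by itself improve the order $\varepsilon_0^{-2}$.

For $\theta\in[3/2,2)$, take $f(u)=\frac12(u-1)^2$, $x_0=0$ and $c(u)=|u|^{1/(2-\theta)}$, continued along its tangent lines outside $[-2,2]$. Then $c'$ is Lipschitz, and $|cc'|=|c|^\theta/(2-\theta)$ on $\mathcal C_1$. As in Lemma 4.3, termination with small tolerances requires $\beta\ge(2-\theta)\varepsilon_0^{-\theta}/4$, whatever the inner solver. This matches Lemma 2.1. Under (2.2), the worst-case exponent of the penalty parameter is thus $1$ for $\theta\in[1,3/2)$ and $\theta$ for $\theta\in[3/2,2)$.

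### 6.2 A dichotomy for each constraint map

The preceding lower bounds use constraints of our choosing. The last result holds for any given constraints. It concerns the guarantee that every sufficiently large penalty parameter forces termination.

**Theorem 6.3 (Necessity of the PL condition).** *Let $c$ be $C^2$, let $\mathcal C_{R_0}$ be compact for some $R_0>0$, and let $Z$ contain at least two points. Exactly one of the following holds.*

1. *Condition (PL) holds for some $\sigma,R'>0$.*
2. *There are a strongly convex quadratic $f$, a feasible $x_0$, a constant $b>0$ and a sequence of tolerances $(\varepsilon_0,\varepsilon_1)\to(0,0)$ with the following property. For each pair of tolerances, there is $\beta_0\ge b\varepsilon_0^{-3/2}$ for which Step 1 of QPM admits a point $x_1$ with $\|c(x_1)\|>\varepsilon_0$.*

*Proof.* By Lemma 2.1, the first statement excludes the second. Suppose that the first fails. Let $L>0$ be a Lipschitz constant of $J$ on a ball containing $\{x:d(x)\le1\}$.

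For small $R'$, inequality (2.2) cannot hold with $\theta=3/2$ and $\sigma=3\sqrt L$. Otherwise Lemma 6.1 would give A2 with $\mu=9L/4$, and Theorem 3.3 would give (PL). By compactness, there are therefore infeasible points $y_i\to z\in Z$ with $\|\nabla\phi(y_i)\|\le3\sqrt L\,\|c(y_i)\|^{3/2}$.

We can also arrange that $\|\nabla\phi(y_i)\|\ge\|c(y_i)\|^2$. Suppose that this fails for some $i$, and follow the segment from $y_i$ to a nearest feasible point. Along it, $\log\|c\|$ tends to $-\infty$, so the norm $\|\nabla\phi\|/\|c\|^2$ of its gradient is unbounded. By continuity, this ratio equals one at an infeasible point of the segment, which we take as the new $y_i$. The modified sequence still converges to $z$, and for large $i$,

$$
\|c(y_i)\|^2\le\|\nabla\phi(y_i)\|\le3\sqrt L\,\|c(y_i)\|^{3/2}. \tag{6.1}
$$

Put $\beta^{(i)}=1/\|\nabla\phi(y_i)\|$. Along a subsequence, the unit vectors $-\beta^{(i)}\nabla\phi(y_i)$ converge to some $w$. Choose $x_0\in Z\setminus\{z\}$, let $r=\|x_0-z\|$, and define

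$$
f(x)=\langle w,x-z\rangle+\frac{1+r}{r^2}\|x-z\|^2.
$$

Then $f(x_0)\ge1$, $f(y_i)\to0$ and $\nabla Q_{\beta^{(i)}}(y_i)\to0$. By the left inequality in (6.1), for large $i$,

$$
Q_{\beta^{(i)}}(y_i)\le f(y_i)+\tfrac12\le Q_{\beta^{(i)}}(x_0).
$$

Take $\beta_0=\beta^{(i)}$, $\varepsilon_0=\|c(y_i)\|/2$ and $\varepsilon_1=\|\nabla Q_{\beta^{(i)}}(y_i)\|+1/i$. Then $x_1=y_i$ is admissible in Step 1, and $\|c(x_1)\|>\varepsilon_0$. The right inequality in (6.1) gives $\beta_0\ge\varepsilon_0^{-3/2}/(9\sqrt L)$. $\square$

## Conclusions

For equality constraints with an $L$-Lipschitz Jacobian and quadratic growth constant $\mu$, the worst-case penalty parameter of QPM has one of three orders: $\varepsilon_0^{-1}$, $\varepsilon_0^{-3/2}$ or $\varepsilon_0^{-2}$. The transitions occur exactly at $\mu=L$ and $\mu=L/2$. The bounds of Goyens and Grapiglia extend to $\mu>L$, and to all Hölder error bounds with exponent above $1/2$, because these conditions imply the PL condition. In the setting of Theorem 6.3, no weaker condition on the constraints gives their termination guarantee.

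We have not proved lower bounds on the number of second-order oracle calls. We also leave open whether a solver that exploits negative curvature can achieve a smaller penalty exponent for $\mu\le L$ when the second derivatives of the constraints are uniformly Lipschitz.
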